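# How Much Can an Adaptive Sampling Rule Save in Triangular Ranking-and-Selection Procedures?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wu, Liu and Luo fix a triangular elimination region and reduce the sample size by letting the sampling rule depend on the sample means. We ask how much of the saving remains when every rule may use the best intercept for which it is still valid. We consider $k\to\infty$ independent normal systems, with known variances in a fixed compact subset of $(0,\infty)$, a fixed indifference-zone parameter $\delta$ and a fixed error probability $\alpha<1/4$. We prove that (1) to first order the usual intercept can be halved, and no sampling rule allows a smaller one; (2) in the slippage configuration, the least expected sample size over all valid rules and intercepts is $(\frac13+o(1))\delta^{-2}\sum_i\sigma_i^2\log k$, while a rule that ignores the means attains the constant $6-4\sqrt2\approx0.343$. The largest limiting saving is therefore 37.8% with the usual intercept, but only 2.9% after calibration. For continuously observed systems and every finite $k$, we also find the exact selection probabilities of a mean-dependent index rule.**

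## I. INTRODUCTION

A fully sequential ranking-and-selection (*R&S*) procedure decides which system to sample and which systems to eliminate. In the KN procedure [10], a system is eliminated when a pairwise difference leaves a triangular region. This region goes back to [1] and [4], and [7] extended its use to sample sizes that depend on the variances. Wu, Liu and Luo [15] keep the region of [7], including its intercept
$$a=-\delta^{-1}\log\big[2-2(1-\alpha)^{1/(k-1)}\big]\sim\delta^{-1}\log k,\tag{I.1}$$
and let the sampling depend on the means as well. For known variances and $k=10$ or $25$, they report savings of 9% to 25%. Mean-dependent sampling is also studied in [9], for fixed $k$ and small $\alpha$, and in [2] and [13], which use different boundaries to obtain finite-sample guarantees.

Another line of work concerns the intercept. The pairwise bound behind (I.1) is conservative for large $k$ [14], which led [5] and [3] to regions of other shapes. Zhong and Hong [16] showed that the classical procedures, with their usual constants and sampling rules, need order $k\log k$ observations. They also gave tournament procedures that need only order $k$.

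The two issues interact, because a sampling rule may look efficient merely by using up the slack in (I.1). A fair comparison gives each rule its own intercept. To our knowledge, neither this joint optimization nor a lower bound covering all sampling rules and all valid intercepts has appeared before.

We make three contributions. The first two hold as $k\to\infty$ under the assumptions in the abstract.

1. The smallest valid intercept over all sampling rules is $(\frac12+o(1))\delta^{-1}\log k$ (Theorems 1 and 2).
2. In the slippage configuration we find the sharp sample size constants, both for the best rule and for a rule that ignores the means (Theorems 4 and 5). In particular, no sampling rule removes the factor $\log k$.
3. The allocation of [15] equalizes an index among the non-leading systems. When this is done for all systems and observation is continuous, the selection probabilities have a closed form (Theorem 3). An asymmetric version has an exact good-selection guarantee and needs only order $k$ observations (Theorem 6).

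Section II describes the procedure and the sampling rules. Section III contains the Brownian constructions. Section IV treats validity, Section V treats sample sizes, and Section VI concludes.

## II. PROCEDURE

The observations $X_{il}\sim N(\mu_i,\sigma_i^2)$ are mutually independent. The variances are known and lie in a fixed interval $[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$. We divide all observations by $\delta$, so that **from now on $\delta=1$**. In the original units, $a$ stands for $a\delta$ and $V=\sum_i\sigma_i^2$ stands for $\sum_i\sigma_i^2/\delta^2$.

After $n_i$ observations, system $i$ has sample mean $\bar X_i$ and *precision* $s_i=n_i/\sigma_i^2$. One observation raises the precision by at most $h=1/\underline\sigma^2$. As in [15], put
$$t_{li}=(1/s_l+1/s_i)^{-1},\qquad Z_{li}=t_{li}(\bar X_l-\bar X_i).$$

PROCEDURE 1 (TRIANGULAR PROCEDURE WITH A GENERAL SAMPLING RULE)

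Step 1. *Setup.* Choose an intercept $a>0$ and a sampling rule. Let $I=\{1,\dots,k\}$ and observe each system once.

Step 2. *Comparison.* Let $I_{old}=I$. Remove from $I$ every $i$ such that $Z_{li}\ge\max\{0,a-t_{li}/2\}$ for some other $l\in I_{old}$.

Step 3. *Stopping Rule.* If $|I|=1$, select the survivor. Otherwise observe the member of $I$ named by the sampling rule and return to Step 2.

A sampling rule may use all past observations and independent randomization. A run that never stops selects nothing and has infinite sample size.

The *preference zone* consists of the configurations in which one mean exceeds all others by at least 1. The procedure is *valid* if its probability of correct selection (PCS) is at least $1-\alpha$ throughout this zone. The *slippage configuration* (SC) is $\mu=(1,0,\dots,0)$. ASN denotes the expected total sample size $\mathrm E\sum_i\sigma_i^2s_i$.

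Define
$$U_i=\bar X_i+a/s_i,\qquad L_i=\bar X_i-a/s_i .$$
Dividing the inequality in Step 2 by $t_{li}$ shows that $l$ eliminates $i$ exactly when
$$\bar X_l\ge\bar X_i\quad\text{and}\quad L_l+\tfrac12\ge U_i.\tag{II.1}$$
Consequently, two systems can both survive a comparison only if
$$a/s_i+a/s_j>\tfrac12.\tag{II.2}$$

### A. Sampling Rules

*1) Balanced Rule:* Sample the survivor with the smallest precision. This rule appears in Section II-A.1 of [15]. For equal variances it is equal allocation.

*2) Quota Rule:* Go through the following stages until the procedure stops.

1. Use the balanced rule until every survivor has precision at least $s^*=\frac23a(1+a^{-1/5})$.
2. Call the $\lceil k/\log k\rceil$ survivors with the largest $U_i$ *active* (all survivors, if there are fewer), and call the rest *parked*. Use the balanced rule on the active systems until at most one of them is left. Parked systems still take part in comparisons.
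3. Sample the remaining active system, if any, while its precision is at most $a^{5/4}-h$.
4. Use the balanced rule on all survivors.

Thus the best system is estimated precisely only after its lucky rivals have gone.

*3) Index Rule:* Sample the survivor with the largest $U_i$. For non-leading systems, [15] aims at $\sigma_i^2/n_i-\sigma_j^2/n_j=(\bar X_j-\bar X_i)/a$, which is the equation $U_i=U_j$. The index rule applies this target to the leader too.

## III. CONSTRUCTION OF BROWNIAN MOTION PROCESSES

Under mean-dependent sampling of three or more systems, $Z_{li}$ need not be a Brownian motion [9]. We therefore embed each system separately. Write $\bar X_i=W_i(s_i)/s_i$, where the $W_i$ are independent Brownian motions with drifts $\mu_i$ and unit variance. For a standard Brownian motion $B$ and $b,c,t>0$, we use the classical facts
$$\Pr\{\sup_s[B(s)-cs]\ge b\}=e^{-2bc},\qquad\Pr\{\sup_{s\le t}B(s)\ge b\}\le e^{-b^2/2t}.\tag{III.1}$$

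"With high probability" (w.h.p.) means with probability tending to one as $k\to\infty$. Call system $i$ *regular* if $|W_i(s)-\mu_is|\le a^{2/3}$ for all $s\le a^{5/4}$. A system is irregular with probability at most $2\exp(-a^{1/12}/2)$. So if $\liminf a/\log k>0$, then w.h.p. the best system is regular and, by Markov's inequality, fewer than $k/\log k$ systems are irregular.

*Lemma 1:* Suppose $\liminf a/\log k>0$ and all means are at most 1. The following holds w.h.p., uniformly in the means. Whenever $l$ eliminates $i$, $|s_l-s_i|\le h$, and $W_i(s_i)\ge\theta s_i-a^{2/3}$ for some $\theta\ge0$, we have
$$W_l(s_l)\ge2a-2a^{2/3}+(\theta-\tfrac12)s_l .$$

*Proof:* The second condition in (II.1) reads
$$W_l(s_l)\ge a-s_l/2+(s_l/s_i)\big(a+W_i(s_i)\big).\tag{III.2}$$
If $s_l\ge\sqrt a$, then $s_l/s_i\ge1-h/\sqrt a$, and the claim follows for large $a$. If $s_l<\sqrt a$, then (III.2) gives $W_l(s_l)\ge a/2$. By (III.1), the probability that some $W_l$ reaches $a/2$ before time $\sqrt a$ is at most $k\exp(-a^{3/2}/9)\to0$. ■

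The lower bound on the intercept will use two paths such that whichever is sampled ahead of the other cannot win their comparison. Let $\Pi_H$ be the law of the path $\omega(r)=\Theta+B(r)$, $r\ge0$, where $\Theta$ is uniform on $[0,H]$ and independent of $B$.

*Lemma 2:* For each $\beta\in(0,\frac12)$ there are constants $H,K<\infty$ and $\eta,\zeta\in(0,\beta)$, and random paths $x,y$, with the following properties. Each path has law $\Pi_H$, and their joint law is at most $K\,\Pi_H\otimes\Pi_H$. With probability at least $1-\beta$,

(a) $x(r)>y(r')$ and $y(r)>x(r')$ whenever $r\ge1+\eta$, $r'\ge0$ and $|r+r'-2|\le\zeta$;

(b) $|x(r)-y(r')|\le\beta$ for all $r,r'\in[1-2\eta,1+\eta]$.

*Proof:* For $\gamma>0$ define $\mathcal R\omega(r)=\omega(2-r)+\gamma(r-1)$ on $[0,2]$. If $\omega\sim\Pi_H$, the increments of $\mathcal R\omega$ are those of a Brownian motion with drift $\gamma$. Given these increments, its initial value is uniform on $[0,H]$ shifted by $B(2)-\gamma$. Hence, for small $\gamma$ and large $H$, the laws of $\omega$ and $\mathcal R\omega$ on $[0,2]$ are within $\beta/3$ in total variation.

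We can thus couple $x^0,y^0\sim\Pi_H$ so that $y^0=\mathcal Rx^0$ on $[0,2]$ with probability at least $1-\beta/3$. On that event,
$$x^0(r)-y^0(2-r)=y^0(r)-x^0(2-r)=\gamma(r-1),\qquad0\le r\le2,$$
and in particular $x^0(1)=y^0(1)$. The paths are uniformly continuous on $[0,3]$. We may therefore choose first $\eta$ and then $\zeta$ so that, with probability at least $1-2\beta/3$, the pair $(x^0,y^0)$ satisfies (b) with bound $\beta/2$ and (a) with margin $\gamma\eta/2$.

By tightness, partition $C[0,3]$ into finitely many Borel cells, one of probability less than $\beta/6$ and the others of diameter less than $\min\{\beta,\gamma\eta\}/4$. Given $(x^0,y^0)$, draw $x$ and $y$ independently from $\Pi_H$ conditioned on the cells of $x^0$ and $y^0$, respectively. The marginal laws are unchanged, and (a) and (b) hold with probability at least $1-\beta$. The joint density is at most the reciprocal of the smallest positive cell probability. ■

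The next lemma concerns one continuously observed system and allows a second constant $a'>0$. Let $U(s)=(W(s)+a)/s$, $L(s)=(W(s)-a')/s$ and $S=2(a+a')$. Define
$$T=\inf\Big\{s>0:L(s)+\tfrac12\ge\min_{s'\le s}U(s')\Big\},\qquad M=L(T)+\tfrac12=\min_{s\le T}U(s).$$
We have $T>0$ because $U(0+)=\infty$ and $L(0+)=-\infty$. We have $T\le S$ because $L(S)+\frac12=U(S)$. We call $M$ the *score* of the system.

*Lemma 3:* If $W$ has drift $\mu$, then $M$ is the sum of a $N(\mu+a/S,\,1/S)$ variable and an independent variable $\xi$ with distribution function
$$G(z)=(1+e^{-Sz})^{-2a/S}.\tag{III.3}$$

*Proof:* Adding $\theta s$ to $W(s)$ leaves $T$ unchanged and adds $\theta$ to $M$. So $\xi=M-(W(S)+a)/S$ is a function of the bridge $W(s)-sW(S)/S$, $s\le S$. It is independent of $W(S)$, and its distribution function $G$ does not depend on $\mu$.

Let $F$ and $f$ be the distribution function and the continuous density of $M$ for $\mu=0$. At a bounded stopping time, the likelihood ratio of drift $\theta$ to drift $-\theta$ is $e^{2\theta W}$. We use this twice.

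First, $M\le0$ exactly when $U$ reaches 0 by time $T$, and at that moment $W=-a$. Hence
$$F(-\theta)=e^{-2a\theta}F(\theta).\tag{III.4}$$
Second, $W(T)=a'+(M-\frac12)T$, so $|W(T)-a'|\le\epsilon S$ on the event $|M-\frac12|\le\epsilon$. Comparing the probabilities of this event under the two drifts and letting $\epsilon\to0$ gives
$$f(\tfrac12-\theta)=e^{2a'\theta}f(\tfrac12+\theta).\tag{III.5}$$
Thus $e^{-az}F(z)$ is even and $e^{a'z}f(z)$ is symmetric about $\frac12$. Each is integrable on a half-line, hence on $\mathbb R$.

Let $\varphi_m$ be the $N(m,1/S)$ density, and put $g(z)=e^{-az}G(z)$. Since $F=G*\varphi_{a/S}$ and $(a+a')/S=\frac12$,
$$e^{-az}F\propto g*\varphi_0,\qquad e^{a'z}f\propto(e^{a'z}dG)*\varphi_{1/2}.$$
A Gaussian Fourier transform has no zeros. Therefore $g$ is even almost everywhere, and the measure $e^{a'z}dG=e^{Sz/2}(g'+ag)$ is symmetric. In the sense of distributions, this gives
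$$e^{Sz/2}(g'+ag)=e^{-Sz/2}(-g'+ag).$$
Equivalently, $g(z)\cosh(Sz/2)^{2a/S}$ is constant. Normalizing by $G(\infty)=1$ yields (III.3). ■

## IV. STATISTICAL VALIDITY

We first show that half of the intercept (I.1) is enough, and then that it is necessary.

*Theorem 1:* Suppose $a/\log k\to\rho\in(\frac12,\infty)$. Under the balanced rule and under the quota rule, PCS tends to one uniformly over the preference zone. Under the quota rule, $\mathrm{ASN}\le(\frac23+o(1))aV$ uniformly over that zone.

*Proof:* Both rules are translation invariant, so take $\mu_1=1$ and $\mu_l\le0$ for $l\ne1$. By (III.1), the probability that some $W_l$ with $l\ne1$ ever reaches the line $2a-2a^{2/3}+s/2$ is at most $k\exp(-2a+2a^{2/3})\to0$. We work on the event that this does not happen, that Lemma 1 applies, that system 1 is regular, and that fewer than $k/\log k$ systems are irregular.

Balanced sampling keeps precisions within $h$ of one another. By (II.2), it samples only systems with precision below $4a$. Lemma 1 with $\theta=1$ now shows that no system sampled in balance with system 1 eliminates it. This settles the balanced rule.

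For the quota rule, consider the end of stage 1. Every regular inferior survivor has
$$U_i\le(a+a^{2/3})/s^*\le\tfrac32-a^{-1/5},$$
whereas $U_1=\frac52+o(1)$. At most $\lceil k/\log k\rceil$ survivors violate the displayed bound, so all of these, including system 1, are active. Every parked system then has $U_i\le\frac32-a^{-1/5}$ and $\bar X_i\le o(1)$, and it cannot eliminate system 1.

System 1 is therefore the last active system. By the end of stage 3 it has $L_1\ge1-(1+o(1))a^{-1/4}>1-a^{-1/5}$, so all parked systems have been eliminated. On our event the sample size is at most
$$(s^*+h)V+\bar\sigma^2\big[\lceil k/\log k\rceil(4a+h)+a^{5/4}\big]=(\tfrac23+o(1))aV.$$
Outside the event, (II.2) still bounds it by $(4a+h)V+\bar\sigma^2a^{5/4}$. ■

*Theorem 2:* Fix $\alpha<\frac14$. Every sequence of valid procedures, with arbitrary sampling rules, satisfies $\liminf a/\log k\ge\frac12$.

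*Proof:* Suppose that $a\le(\frac12-\epsilon)\log k$ along a subsequence, with $\epsilon>0$. Necessarily $a\to\infty$. Otherwise, in SC and along a further subsequence, the system with the largest first observation would w.h.p. eliminate the best system at once.

Choose $0<\beta<\min\{\frac12,1-4\alpha\}$ so small that
$$(1-2\epsilon)\big[\sqrt{1+\beta}+\tfrac32\beta\bar\sigma+\sqrt{2\beta}\big]^2<1-\epsilon,\tag{IV.1}$$
and apply Lemma 2. Put $\kappa=1/(2\sqrt a)$, $s_-=4a/(1+\eta)$ and $s_+=4a(1+\eta)$. For every system write $r=4a/s$. A system *follows* the path $\omega$ if
$$\bar X=1+\kappa\omega(r),\quad\text{so that}\quad U=\bar X+r/4,\quad L=\bar X-r/4.$$
By time inversion, a system following $\omega\sim\Pi_H$ is, given $\Theta$, an ordinary system with mean $1+\kappa\Theta\ge1$.

*Four experiments.* A *plain decoy* follows a path up to precision $s_+$ and afterwards has fresh increments with drift zero. A *boosted decoy* is a plain decoy whose $W(s)$ is increased, for $s>s_-$, by
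$$3\beta\sqrt a+\min\{s,s_+\}-s_- .$$
Choose distinct labels $i,j$ uniformly at random, and give all other systems mean zero. In two experiments, $i$ is the *true system* and follows $x$, while $j$ is a plain or a boosted decoy built from $y$. In the other two, $j$ is the true system and follows $y$, while $i$ is a plain or a boosted decoy built from $x$. All remaining randomness is shared. An experiment *fails* if its true system is not selected.

*Each experiment fails with probability at most $\alpha+o(1)$.* We use a truncated second moment, as in sparse signal detection [8]. Take $i$ to be the true system, and condition on $i$ and $x$. Let $Q_j$ be the law of the decoy's observations when its label is $j$. Let $P_j$ be the law of the observations of system $j$ under mean zero.

By Lemma 2, $Q_j$ is at most $K$ times a mixture of Gaussian shifts of $P_j$. By the triangle inequality, each shift has Mahalanobis norm
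$$d\le(1+\kappa H)\sqrt{s_+}+3\beta\bar\sigma\sqrt a+\sqrt{s_+-s_-}.$$
By (IV.1), $d^2/2\le(1-\epsilon)\log k$ for large $k$. Under the shift, the log-likelihood ratio is $N(d^2/2,d^2)$. Hence, uniformly over events $A$ and over $x$ and $j$,
$$Q_j(A)\le Kk^{1-\epsilon/2}P_j(A)+o(1).$$
Let $q_j=dQ_j/dP_j$. Taking $A=\{q_j>2Kk^{1-\epsilon/2}\}$ gives $Q_j(A)\le Q_j(A)/2+o(1)$, so $Q_j(A)=o(1)$.

Relative to the model without a decoy, the experiment has density $(k-1)^{-1}\sum_{j\ne i}q_j$. In that model the $q_j$ are independent. Discarding their values above $2Kk^{1-\epsilon/2}$ and bounding the variance of the rest gives
$$\mathrm E\Big|\frac1{k-1}\sum_{j\ne i}q_j-1\Big|\le o(1)+\Big(\frac{2Kk^{1-\epsilon/2}}{k-1}\Big)^{1/2}\to0 .$$
The model without a decoy is a mixture of configurations in the preference zone, so validity gives the claim. The case where $j$ is the true system is symmetric.

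*At least one experiment fails.* Fix $x,y$ satisfying (a) and (b). Almost surely there is a $C<\infty$ with
$$|x(r)|,\ |y(r)|\le C(1+r)\quad\text{for all }r.\tag{IV.2}$$
We show that some experiment fails once $k$ is large, whatever the labels and the remaining randomness.

Any two systems taking part in a comparison other than the first satisfy
$$r+r'\ge2-O(1/a).\tag{IV.3}$$
This is trivial if either value exceeds 2. Otherwise the last observation changed the sum by $O(1/a)$, and before that the sum exceeded 2 by (II.2).

Suppose that no experiment fails. The four runs coincide until $i$ or $j$ receives an observation that takes it beyond $s_-$. This must happen, since the runs select different systems. By symmetry, assume that $i$ is first. Consider the run in which $i$ is true and $j$ is boosted. There are three cases.

1) *System $j$ later passes $s_-$.* Consider the comparisons involving $j$ from then on, up to and including the first with $s_j\ge4a$. At each of them $s_j\le4a+h\le s_+$, and (IV.3) puts both $r_i$ and $r_j$ in $[1-2\eta,1+\eta]$. Since $3\beta\sqrt a/(4a+h)>\kappa\beta$, property (b) gives
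$$\bar X_j-\bar X_i>\frac{s_j-s_-}{s_j}>0,\qquad U_j-U_i>\frac{s_j-s_-}{s_j}\Big(1-\frac a{s_-}\Big)>0 .$$
By (II.1), $i$ cannot eliminate $j$, and any system that eliminates $j$ also eliminates $i$. If $s_j$ reaches $4a$, then $L_j+\frac12\ge U_j>U_i$, and $j$ eliminates $i$. So $i$ is not selected, a contradiction.

In the remaining cases, $j$ is eliminated at a comparison with $s_j\le s_-<s_i$, and it has followed $y$ until then.

2) *At that comparison $s_i\le s_+$.* The run so far is identical to the one in which $j$ is true and $i$ is plain. That experiment fails, a contradiction.

3) *At that comparison $s_i>s_+$.* Now $r_i<1$ and $r_j\ge1+\eta$, so (IV.2) gives $U_j>U_i$ for large $k$. Let $l$ be a system that eliminates $j$. Either $l=i$, or $L_l+\frac12>U_i$ while $i$ survives. In both cases $\bar X_l\le\bar X_i$. Hence
$$\frac{r_l+r_j}4\le\frac12+\bar X_i-\bar X_j\le\frac12+\kappa C(3+r_j),$$
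which gives $r_l+r_j\le2+o(1)$. If $l\ne i$, then $r_l+r_i\le2-\eta+o(1)$, contrary to (IV.3). If $l=i$, then (IV.3) gives $|r_i+r_j-2|\le\zeta$ for large $k$. Property (a) then yields $\bar X_j>\bar X_i$, contrary to (II.1).

By Fatou's lemma, the four failure probabilities sum to at least $1-\beta-o(1)$. Thus $1-\beta\le4\alpha$, which contradicts the choice of $\beta$. ■

Calibration at a finite $k$ requires the actual PCS. We now find it for the index rule under continuous observation. The running minimum of an index was used in [11] and [12] to analyze fixed-budget rules. With the triangular region it leads to an exact solution.

PROCEDURE 2 (CONTINUOUS INDEX PROCEDURE)

Step 1. *Setup.* Choose $a,a'>0$. Let $U_i(s)=(W_i(s)+a)/s$, $L_i(s)=(W_i(s)-a')/s$ and $\tau_i(u)=\inf\{s:U_i(s)\le u\}$.

Step 2. *Comparison.* Lower a level $u$ from $+\infty$, keeping system $i$ at precision $\tau_i(u)$. When $\tau_i$ jumps, hold the level and run system $i$ through the jump. Apply (II.1) at all times.

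Step 3. *Stopping Rule.* Select the last survivor.

The $\tau_i$ are independent and have no fixed discontinuities, so almost surely no two of them jump at the same level. For $a'=a$, this is the continuous version of Procedure 1 with the index rule. Since the variances are known, it can in principle be run on discrete data by inserting Brownian bridges, with less than one extra observation per system.

*Theorem 3:* Let $k\ge2$, and let $F$ and $f$ be the distribution function and density given by Lemma 3 for $\mu=0$. For all means and variances, Procedure 2 selects system $i$ with probability
$$\int f(z-\mu_i)\prod_{j\ne i}F(z-\mu_j)\,dz .$$
The probability that the selected mean exceeds $\max_j\mu_j-1$ is at least
$$p_k=\int f(z)F(z+1)^{k-1}dz ,$$
with equality in SC.

*Proof:* At every moment the level equals the running minimum of each $U_i$. An elimination by $l$ requires $L_l+\frac12\ge U_i\ge u$, so it cannot occur before $l$ reaches precision $T_l$. System $l$ reaches $T_l$ at level $M_l$. The scores are almost surely distinct, so the system $l$ with the largest score does so first.

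At that moment every other system has $U_j=u=L_l+\frac12$. Also $\bar X_l-\bar X_j=a'/s_l+a/s_j-\frac12\ge0$, because $s_l,s_j\le S$. So $l$ eliminates all other systems at once. The scores are independent, and Lemma 3 gives the formula.

The selected mean exceeds $\max_j\mu_j-1$ whenever a fixed best system outscores every system that is worse by at least 1. This event has probability at least $p_k$. In SC it is the event of correct selection and has probability $p_k$. ■

*Remark 1:* For $a'=a$ and $|z|<\frac12$ we have $\mathrm Ee^{4az\xi}=\Gamma(\frac12+z)\Gamma(1-z)/\sqrt\pi$. The difference of two independent copies of $\xi$ is therefore logistic with scale $1/(2a)$. With $Y\sim N(2a,2a)$, this gives $1-p_2=\mathrm E(1+e^Y)^{-1}=\frac12e^{-a}$, which is Fabian's formula [4]. Theorem 3 extends that formula to any number of systems.

## V. SAMPLE SIZE RESULTS

### A. A Given Intercept

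*Theorem 4:* Consider Procedure 1 in SC as $k\to\infty$.

(i) If $\liminf a/\log k\ge\frac12$, every sampling rule has $\mathrm{ASN}\ge(\frac23-o(1))aV$.

(ii) If $a/\log k\to\rho\in[\frac12,1]$, the balanced rule has $\mathrm{ASN}\sim c(\rho)V\log k$, where $c(\rho)=(\sqrt{2+4\rho}-\sqrt2)^2$.

*Proof:* (i) Fix $\epsilon>0$. By (III.1), the probability that some $L_l$ ever reaches $1+\epsilon$ is at most $e^{-2a\epsilon}+ke^{-2a(1+\epsilon)}\to0$. Outside this event, a system can be eliminated only when $U_i\le\frac32+\epsilon$. For a regular inferior system this forces $s_i\ge(a-a^{2/3})/(\frac32+\epsilon)$. W.h.p. all but $o(k)$ systems are regular, and the procedure stops only when all but one are eliminated. The claim follows on letting $\epsilon\to0$.

(ii) The number $c=c(\rho)$ solves $\sqrt{2c}+c/2=2\rho$, and $c<2$. For fixed $v\in(0,2)$ and $\epsilon>0$, (III.1) shows that w.h.p.
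$$W_l(s)\le(\sqrt{2v}+\epsilon)\log k\quad\text{for all }l\text{ and all }s\le v\log k+h.\tag{V.1}$$
For $l=1$ this uses $v<\sqrt{2v}$.

First take $v<c$. By Lemma 1 with $\theta=0$, eliminating a regular inferior system at precision at most $v\log k$ requires $W_l(s_l)\ge(2\rho-v/2-o(1))\log k$. For small $\epsilon$ this contradicts (V.1). Hence $\mathrm{ASN}\ge(v-o(1))V\log k$.

Next take $v\in(c,2)$ so close to $c$ that $\sqrt{2v}<2\rho$. Choose $\theta\in(1,\sqrt{2/v})$ with $(\theta+\frac12)v>2\rho$. Call an inferior system $l$ *lucky* if $W_l(s)\ge\theta s-a^{2/3}$ for all $s\le v\log k$. The endpoint of a Brownian path is independent of its bridge, so each inferior system is lucky with probability at least $k^{-\theta^2v/2+o(1)}$. Since $\theta^2v/2<1$, w.h.p. a lucky system exists.

By Lemma 1 and (V.1), a lucky system is not eliminated while its precision is at most $v\log k$. Unless the procedure has already stopped, its precision enters $(v\log k-h,\,v\log k]$. At that moment it has a larger sample mean than every regular inferior survivor. It also satisfies (III.2) against each of them, because $\theta v>2\rho-v/2$, so it eliminates them all.

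Thus w.h.p. all but $o(k)$ systems stop with precision at most $v\log k+h$. All precisions are always at most $4a+h$. Hence $\mathrm{ASN}\le(v+o(1))V\log k$, and we let $v\to c$. ■

### B. The Best Valid Intercept

*Theorem 5:* Fix $\alpha<\frac14$. Let $N_k$ be the infimum of the ASN of Procedure 1 in SC over all valid pairs of an intercept and a sampling rule. Let $N_k^{\rm bal}$ be the infimum over valid intercepts for the balanced rule. Then
$$N_k\sim\tfrac13V\log k,\qquad N_k^{\rm bal}\sim(6-4\sqrt2)V\log k .$$
The first relation also holds for the worst-case ASN over the preference zone.

*Proof:* The upper bounds follow from Theorems 1 and 4(ii) as $\rho\downarrow\frac12$.

For the lower bounds, take any valid sequence. By Theorem 2 we may pass to a subsequence on which $a/\log k\to\rho\in[\frac12,\infty]$. Theorem 4(i) gives the constant $\frac13$ for every rule. For the balanced rule, Theorem 4(ii) gives $c(\rho)\ge c(\frac12)=6-4\sqrt2$ if $\rho\le1$. If $\rho>1$, Theorem 4(i) gives at least $\frac23$. ■

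Table I collects the constants. Its first row follows from Theorems 1 and 4 with $\rho=1$.

TABLE I. LIMIT OF $\mathrm{ASN}/(V\log k)$ UNDER SC.

| Intercept | Balanced rule | Best rule | Reduction |
|---|---|---|---|
| (I.1), as in [15] | $8-4\sqrt3\approx1.072$ | $2/3$ | $(4-\sqrt3)/6\approx37.8\%$ |
| Best valid | $6-4\sqrt2\approx0.343$ | $1/3$ | $(3-2\sqrt2)/6\approx2.9\%$ |

The proof of Theorem 4 explains the small final gap. Under balanced sampling, lucky inferior systems do the eliminating. With the halved intercept, they do it almost as early as a perfectly estimated best system would. These are limits on a logarithmic scale, and they do not contradict the savings measured in [15] for $k\le25$.

### C. An Asymmetric Region

No sampling rule removes the factor $\log k$ from Procedure 1. Allowing $a'\ne a$ in Procedure 2 does remove it.

*Theorem 6:* Fix $\alpha\in(0,1)$ and let $a+a'=4\log k$ in Procedure 2. For all large $k$, one can choose $a=\log(1/\alpha)+o(1)$ so that $p_k=1-\alpha$ exactly. Then $\mathrm{ASN}\le(2+o(1))V\log(1/\alpha)$, uniformly over all mean configurations.

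*Proof:* Here $S=8\log k$. Let $a\to a_0\in(0,\infty)$, and fix $\epsilon\in(0,\frac14)$. Since $1-G(z)\le(2a/S)e^{-Sz}$, we have $\mathrm Ee^{S\xi/2}\le2$. Chernoff's bound then gives $1-F(\frac12+\epsilon)=O(k^{-1-4\epsilon})$. Since $G(z)\le e^{2az}$, we also have, for large $k$,
$$1-F(\tfrac12-2\epsilon)\ge(1-e^{-2a\epsilon})\Pr\{N(0,1/S)>\tfrac12-\epsilon\}\ge k^{-1+\epsilon}.\tag{V.2}$$

So the largest of $k-1$ scores of mean-zero systems tends to $\frac12$ in probability. Moreover $F(z)\to e^{2a_0z}$ for $z<0$. It follows that $p_k\to1-e^{-a_0}$. As $p_k$ is continuous in $a$, the required choice exists.

System $i$ stops by precision $\min\{S,\tau_i(\max_{j\ne i}M_j)\}$. Suppose that at least $k/\log^2k$ other systems have means at least $\mu_i$. By (V.2), $\max_{j\ne i}M_j>\mu_i+\frac12-2\epsilon$ except with probability at most $\exp(-k^\epsilon/\log^2k)$. Therefore
$$\mathrm Es_i\le\mathrm E\tau_i(\mu_i+\tfrac12-2\epsilon)+o(1)=\frac a{\frac12-2\epsilon}+o(1).$$
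There are at most $\lceil k/\log^2k\rceil$ remaining systems, and together they use $O(k/\log k)$ observations. The claim follows on letting $\epsilon\to0$. ■

*Remark 2:* Sample sizes of order $k$ are known [16]. The constant in Theorem 6 corresponds to the one obtained in [6] for bounded observations, with variance proxy $1/4$. The new feature is that the same procedure has an exactly known worst-case probability of good selection.

## VI. CONCLUSION

For many independent normal systems with known, comparable variances and $\alpha<\frac14$, we determined to first order the smallest valid intercept of the triangular procedure. We also determined its least sample size in the slippage configuration. In this limit, calibrating the intercept matters much more than using the means in the sampling rule. Under continuous observation, the index suggested by [15] has a separate benefit, since it allows exact calibration for every $k$.

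We do not know whether Theorem 2 extends to $\alpha\ge\frac14$. The second-order terms in Theorem 5, which matter for moderate $k$, and the case of unknown variances also remain open.
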